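# Sharp Mixing Bounds for Random Walk on the Lattice Points of a Convex Body

Claude

*Autonomous unpublished manuscript*

We study nearest-neighbor random walk on a connected component of the lattice points of a compact convex set $S\subset\mathbb R^d$, with $d$ fixed. Let $\gamma$ be the Euclidean diameter of the component, and let $V$ and $\rho$ be the volume and inradius of the unit neighborhood of $S$. We prove that order $\gamma^2+(V/\rho^2)^2$ steps suffice for convergence in total variation. This recovers the planar (diameter)$^2$ theorem of Diaconis and Saloff-Coste and extends it to three-dimensional bodies whose two shorter axes are comparable. For $d\ge3$ the bound is attained, up to constants, for every choice of the axes. When all the lattice points of $S$ are required to be connected, the worst mixing time for $d\ge3$ has order $\gamma^{2d-2}$ in general and order $\gamma^{2d-4}$ for bodies of bounded eccentricity.

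**KEY WORDS:** Markov chains; convex bodies; lattice points; hitting times; discrete hyperplanes.

## 1. INTRODUCTION

Fix $d\ge2$ and a compact convex set $S\subset\mathbb R^d$. Join two points of $S\cap\mathbb Z^d$ when they are at distance one, and let $C$ be a connected component with at least two points. A walk on $C$ proposes one of the $2d$ unit steps at random and refuses it if it leads out of $S$. Its kernel is

$$K(x,y)=\frac1{2d}\ \text{ for neighbors }x,y\in C,\qquad K(x,x)=1-\frac{\deg x}{2d}.\tag{1.1}$$

The uniform distribution $U$ on $C$ is stationary. Write $K^n_x=K^n(x,\cdot)$. The *mixing time* is the least $n$ with $\max_x\|K_x^n-U\|_{\rm TV}\le1/4$. Let $\gamma$ be the Euclidean diameter of $C$.

Diaconis and Saloff-Coste [4, Theorem 1.1] proved that the mixing time has order $\gamma^2$ when $d=2$ and $C=S\cap\mathbb Z^2$. They observed that this is false in higher dimensions. Virág [15] obtained the bound $O(\gamma^2)$ in each dimension under a stronger notion of convexity: $C$ must consist of the lattice points within $\ell^\infty$ distance $1/2$ of a convex set. Diaconis, Houston-Edwards and Saloff-Coste [3] treat discrete John domains, and adopt Virág's notion for their convex examples above dimension two. We keep ordinary convexity and ask how slow the walk can be for a body of given shape.

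Let $B$ be the unit ball, and let $V$ and $\rho$ be the volume and inradius of $S+B$. The *axes* of $S$ are the semi-axes $r_1\ge\dots\ge r_d$ of the John ellipsoid of $S+B$. By John's theorem, $r_1\asymp1+\operatorname{diam}S$, $r_d\asymp\rho$, and

$$\sigma:=\frac V{\rho^2}\asymp\frac{r_1\cdots r_{d-1}}{r_d}.\tag{1.2}$$

Here and below, the positive constants $a_i$ and those implicit in $\lesssim$ and $\asymp$ depend only on $d$.

**Theorem 1.1.** Put $\tau=\gamma^2+\sigma^2$. For every $x\in C$,

$$\|K^n_x-U\|_{\rm TV}\le a_1e^{-a_2n/\tau}\qquad(n\ge0),\tag{1.3}$$

$$\|(K^n_x/U)-1\|_2\le a_1\rho\,e^{-a_2n/\tau}\qquad(n\ge\tau).\tag{1.4}$$

If $C=S\cap\mathbb Z^d$, then also

$$\max_x\|K^n_x-U\|_{\rm TV}\ge\tfrac12e^{-a_3n/\gamma^2}\qquad(n\ge0).\tag{1.5}$$

One may always take $S$ to be the convex hull of $C$. In the plane this gives $\sigma\lesssim\gamma$, and we recover [4, Theorem 1.1]. In three dimensions $\sigma\asymp r_1r_2/r_3$, which leads to the following extension.

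**Corollary 1.1.** Suppose that $C=S\cap\mathbb Z^3$ is connected and $r_2\le\kappa r_3$. Then, with universal constants and for all $n\ge0$,

$$\tfrac12e^{-a_3n/\gamma^2}\le\max_x\|K_x^n-U\|_{\rm TV}\le a_1e^{-a_4n/(\kappa\gamma)^2}.$$

In particular, take any convex body in $\mathbb R^3$ and dilate, rotate and translate it at will. Whenever the lattice points of the resulting body are connected, the mixing time has order $\gamma^2$, with constants depending only on the original body. No smoothness or arithmetic condition is needed.

For $d\ge3$ we have $\gamma\lesssim\sigma$, so $\tau\asymp\sigma^2$. The second theorem shows that both upper bounds are then optimal for every choice of the axes.

**Theorem 1.2.** Let $d\ge3$ and $L_1\ge\dots\ge L_d\ge1$, and put $M=L_1\cdots L_{d-1}/L_d$. There are a polytope $S$ with axes $r_i\asymp L_i$ and a component $C$ of $S\cap\mathbb Z^d$ with $|C|\asymp V$ such that, for all $n\ge0$,

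$$\max_x\|K^n_x-U\|_{\rm TV}\ge\tfrac12e^{-a_5n/M^2},\qquad\max_x\|K_x^n/U\|_2\ge a_6L_d\,e^{-a_5n/M^2}.\tag{1.6}$$

If $d=3$, or $L_d=1$, or $L_d=L_{d-1}$, one can arrange that $C=S\cap\mathbb Z^d$.

Thus the worst mixing time for a given shape has order $\sigma^2$. In $\ell^2$ distance it has order $\sigma^2\log(2\rho)$.

**Corollary 1.2.** Let $d\ge3$. Among connected sets $C=S\cap\mathbb Z^d$ of Euclidean diameter at most $L$, the largest mixing time has order $L^{2d-2}$ as $L\to\infty$. Under the restriction $r_1\le\kappa r_d$, with $\kappa=\kappa(d)$ a sufficiently large constant, it has order $L^{2d-4}$.

So bounded eccentricity guarantees (diameter)$^2$ mixing exactly when $d\le3$. For the shapes not covered by the last sentence of Theorem 1.2, our examples may have other components besides $C$. We do not know whether these can be avoided. We also make no attempt to control the dependence of the constants on $d$.

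The method of [4] bounds total variation by $\ell^2$ distance, using Nash inequalities. That route cannot give Corollary 1.1. Indeed, Theorem 1.2 with $L_1=L_2=L_3$ produces connected sets of bounded eccentricity whose $\ell^2$ mixing time has order $\gamma^2\log\gamma$. We instead isolate a core of $S\cap\mathbb Z^d$ on which a Sobolev inequality holds. The boundary layer of $S$ can contain order $V/\rho$ lattice points, but only $O(V/\rho^2)$ points lie outside the core. This second-order count is the main geometric step, and is proved in Section 2.

Section 3 turns the count into bounds on hitting times and eigenvalues. Section 4 proves Theorem 1.1 through the connection between mixing and hitting large sets, due to Peres and Sousi [13], Oliveira [12], and Basu, Hermon and Peres [1].

The lower bounds come from convex sets in which the graph winds through a thin region like a snake. Section 5 constructs the connected examples. They are related to percolation models defined by circle rotations, studied by Meester [11]. Section 6 treats arbitrary axes. It runs backwards the fully subtractive algorithm, which Jamet and Toutant [7] and Domenjoud, Jamet and Toutant [5] used to decide whether a discrete plane is connected; see also [2, Theorem 2.6].

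We use the following notation. The norm $\|\cdot\|_2$ is that of $\ell^2(U)$, and $Q=[-\frac12,\frac12]^d$. For functions on $C$, set

$$D(f,g)=\sum_{\{x,y\}\text{ edge}}(f(x)-f(y))(g(x)-g(y))=2d\sum_xf(x)\,(I-K)g(x),$$

and $D(f)=D(f,f)$. The second largest and the smallest eigenvalues of $K$ are $\beta_1$ and $\beta_{\min}$. Standard facts on Markov chains and convex bodies can be found in [10] and [14].

## 2. THE CORE OF A CONVEX SET

**Definition 2.1.** Let $S_0=\{y:y+Q\subset S\}$ and $G=(S_0+Q)\cap\mathbb Z^d$. The **core** $H$ consists of $G$ and all points of $S\cap\mathbb Z^d$ adjacent to $G$.

The set $S_0$ is convex, possibly empty, so $G$ is convex in Virág's sense. The one additional step in the definition of $H$ is what allows us to count the remaining points by volume.

### 2.1. Points Outside the Core

**Proposition 2.1.** At most $O(\sigma)$ points of $S\cap\mathbb Z^d$ lie outside $H$.

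*Proof.* Put $R=d^2$ and $\varepsilon=1/(8R)$, and let $\rho_0=\rho-1$ be the inradius of $S$. If $\rho_0<2R$, then $|S\cap\mathbb Z^d|\lesssim V\lesssim\sigma$. Assume therefore that $\rho_0\ge2R$, and set

$$S^-=\{y:y+RB\subset S\},\qquad S^+=S+\varepsilon B.$$

**Claim 1.** A lattice point $x\in S$ within distance $R+2\varepsilon$ of $S^-$ belongs to $H$.

Choose $y\in S^-$ with $|x-y|\le R+2\varepsilon$, so that $|x-y|^2\le R^2+1$. Every lattice point $z$ with $|z-y|^2\le R^2-d$ belongs to $G$. To see this, take the unit cube with vertex $z$ that extends towards $y$ in each coordinate. Its points $p$ satisfy $|p_i-y_i|\le\max(|z_i-y_i|,1)$, so the cube lies in $y+RB\subset S$.

We may thus assume $|x-y|^2>R^2-d$. Then $|x_i-y_i|\ge\sqrt{d^3-1}$ for some $i$. Moving that coordinate one unit towards $y_i$ gives a neighbor $z$ of $x$ with

$$|z-y|^2\le R^2+2-2\sqrt{d^3-1}\le R^2-d.$$

Hence $z\in G$ and $x\in H$.

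**Claim 2.** With $t=R+\varepsilon$, the set $Z=S^+\setminus(S^-+tB)$ has volume $O(\sigma)$.

Comparing support functions shows that $S^-$ is the inner parallel body of $S^+$ at distance $t$. Surface area is monotone under inclusion of convex bodies, so the coarea formula gives

$$\operatorname{vol}S^+\le\operatorname{vol}S^-+t\operatorname{area}S^+.$$

Steiner's formula gives

$$\operatorname{vol}(S^-+tB)\ge\operatorname{vol}S^-+t\operatorname{area}S^-.$$

Since $S^-+tB\subset S^+$, we obtain $\operatorname{vol}Z\le t(\operatorname{area}S^+-\operatorname{area}S^-)$.

We compare these areas by homothety (cf. Larson [9]). Place the origin at the center of a largest ball in $S$. Then $(1-R/\rho_0)S\subset S^-$ and $S^+\subset(1+\varepsilon/\rho_0)S$. Using $\operatorname{area}S\le d\operatorname{vol}S/\rho_0$, we get

$$\operatorname{vol}Z\le t\Big[\Big(1+\frac\varepsilon{\rho_0}\Big)^{d-1}-\Big(1-\frac R{\rho_0}\Big)^{d-1}\Big]\operatorname{area}S\lesssim\frac{\operatorname{vol}S}{\rho_0^2}\lesssim\sigma.$$

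This proves Claim 2. By Claim 1, the balls of radius $\varepsilon$ around the lattice points of $S\setminus H$ lie in $Z$. They are disjoint, and the proposition follows. □

### 2.2. A Sobolev Inequality

The next lemma is a weak form of Virág's geodesic property; see [3, Example 2.11].

**Lemma 2.1.** Any $x,x'\in H$ are joined in $H$ by a path of length $O(|x-x'|)$.

*Proof.* It suffices to treat distinct $x,x'\in G$. Choose $y,y'\in S_0$ with $x\in y+Q$ and $x'\in y'+Q$. For $p$ in the segment $[y,y']\subset S_0$, let $Z_p=(p+Q)\cap\mathbb Z^d\subset G$. This is a product of sets of one or two consecutive integers, so it is nonempty and connected. Moreover $Z_{p'}\subset Z_p$ for all $p'$ near $p$. Hence the union of the $Z_p$ is connected. It contains $x$ and $x'$ and has $O(|x-x'|)$ points. □

In particular, either $H\subset C$ or $H\cap C=\emptyset$. Fix $q=2d/(d-1)>2$.

**Lemma 2.2.** Suppose $\emptyset\ne H\subset C$. If $f:C\to\mathbb R$ vanishes on at least a quarter of $H$, then

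$$\Big(\frac1{|H|}\sum_{x\in H}|f(x)|^q\Big)^{2/q}\lesssim\frac{\gamma^2}{|H|}D(f).$$

*Proof.* Let $\Omega$ be a convex body, and let $F$ be a Lipschitz function vanishing on at least a fraction $\theta>0$ of its volume. Then

$$\Big(\frac1{\operatorname{vol}\Omega}\int_\Omega|F|^q\Big)^{2/q}\le c(d,\theta)\frac{(\operatorname{diam}\Omega)^2}{\operatorname{vol}\Omega}\int_\Omega|\nabla F|^2.\tag{2.1}$$

When $B\subset\Omega\subset dB$, this follows from Lemmas 7.12 and 7.16 of [6]. By John's theorem, a general $\Omega$ is the image of such a body under an affine map whose linear part has norm at most $\operatorname{diam}\Omega$. This gives (2.1).

We transfer (2.1) to the graph by the usual discretization argument (cf. [8]). Take $\Omega=S_0+4Q$. It contains $H+Q$ and is contained in $G+5Q$. Thus $\operatorname{vol}\Omega\asymp|H|$ and $\operatorname{diam}\Omega\lesssim\gamma$.

Let $\bar f(p)$ be the value of $f$ at the point of $H$ nearest to $p$, with ties broken lexicographically. Let $F(p)$ be the average of $\bar f$ over $p+\frac12Q$. Then $F=f(x)$ on $x+\frac12Q$ for each $x\in H$. So $F$ vanishes on a fraction $\theta\gtrsim1$ of $\Omega$, and $\int_\Omega|F|^q\gtrsim\sum_H|f|^q$.

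For $p\in\Omega$, $|\nabla F(p)|$ is at most a constant times the oscillation of $\bar f$ on $p+Q$. By Lemma 2.1, $|\nabla F(p)|^2$ is therefore at most a constant times the sum of $(f(x)-f(y))^2$ over the edges within a bounded distance of $p$. Integration gives $\int_\Omega|\nabla F|^2\lesssim D(f)$. □

## 3. HITTING TIMES AND EIGENVALUE BOUNDS

Put $m=|C\setminus H|$. By Proposition 2.1, $m\lesssim\sigma$. Let $(X_k)$ be the walk, and let $T_A=\min\{k\ge0:X_k\in A\}$.

**Proposition 3.1.** If $A\subset C$ and $|A|\ge|C|/2$, then $E_xT_A\lesssim\gamma^2+m^2$ for all $x\in C$.

*Proof.* Let $\Delta$ be the graph diameter of $C$. If $C$ misses $H$, then $\Delta\le m$. Otherwise every point of $C$ is within $m$ steps of $H$, and Lemma 2.1 applies. In either case $\Delta\lesssim\gamma+m$.

Let $g(y)$ be the expected number of visits to $y$ before $T_A$, starting from $x$. Then $E_xT_A=\sum_yg(y)$. We have $g=0$ on $A$ and, since $K$ is symmetric, $(I-K)g=\delta_x$ off $A$. For $s>0$, the truncation $g_s=\min(g,s)$ satisfies

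$$D(g_s)\le D(g_s,g)=2d\,g_s(x)\le2ds.\tag{3.1}$$

Take $s=g(y)$ and apply the Cauchy–Schwarz inequality along a shortest path from $y$ to $A$. This gives $s^2\le\Delta D(g_s)$, so $g(y)\le2d\Delta$. Consequently

$$\sum_{y\in C\setminus H}g(y)\lesssim m\Delta\lesssim\gamma^2+m^2.$$

If $|C|\le5m$, the same estimate handles the whole sum.

Otherwise $H\subset C$ and $|H|>4m$, so $|A\cap H|\ge|C|/2-m\ge|H|/4$. Let $\mu(s)$ be the proportion of $H$ on which $g\ge s$, and put $s_0=\gamma^2/|H|$. Lemma 2.2 and (3.1) give $s^2\mu(s)^{2/q}\lesssim s_0s$. Since $q>2$,

$$\sum_{y\in H}g(y)=|H|\int_0^\infty\mu(s)\,ds\lesssim|H|\int_0^\infty\min\{1,(s_0/s)^{q/2}\}\,ds\lesssim\gamma^2.\qquad\square$$

The chain holds only at boundary points, so we need to control both ends of its spectrum.

**Lemma 3.1.** We have $1-\beta_1\gtrsim(\gamma^2+m^2)^{-1}$, $\ 1+\beta_{\min}\gtrsim\gamma^{-2}$, and $\beta_1\ge1/2$.

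*Proof.* Choose an eigenfunction $f$ for $\beta_1$ such that $A=\{f\le0\}$ contains at least half of $C$. Let $x$ maximize $f$, so that $f(x)>0$. Optional stopping gives

$$f(x)\le f(x)-E_xf(X_{T_A})=(1-\beta_1)E_x\sum_{k<T_A}f(X_k)\le(1-\beta_1)f(x)E_xT_A.$$

The first bound now follows from Proposition 3.1.

For the second, partition $C$ into maximal runs $y_0,\dots,y_k$ in direction $e_1$. Each has $k\le\gamma$ and $K(y_0,y_0)\ge1/(2d)$. For any $f$, alternating summation gives

$$f(y_i)^2\le(\gamma+1)\Big[f(y_0)^2+\sum_{l<k}(f(y_l)+f(y_{l+1}))^2\Big].$$

Sum over all points, and use the identity

$$\sum_xf(x)(I+K)f(x)=\tfrac12\sum_{x,y}(f(x)+f(y))^2K(x,y).$$

The result is $1+\beta_{\min}\ge1/(2d(\gamma+1)^2)$.

Finally, let $A$ be the subset of $C$ on which some nonconstant coordinate is maximal. The edges leaving $A$ form a matching. Hence

$$D(1_A)\le\min(|A|,|C\setminus A|)\le2\sum_x(1_A(x)-U(A))^2,$$

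and $1-\beta_1\le1/d\le1/2$. □

The next two lemmas supply all our lower bounds.

**Lemma 3.2.** Let $f_1,f_2$ be nonzero functions whose supports are at graph distance at least two. If $D(f_i)\le\lambda\sum f_i^2$ for $i=1,2$, then $\max_x\|K_x^n-U\|_{\rm TV}\ge\frac12e^{-\lambda n}$.

*Proof.* Some nontrivial combination of $f_1$ and $f_2$ has mean zero, so $1-\beta_1\le\lambda/(2d)$. Now use the standard bound

$$\max_x\|K_x^n-U\|_{\rm TV}\ge\tfrac12\beta_1^n,\tag{3.2}$$

together with $\beta_1\ge e^{-2(1-\beta_1)}$, which holds because $\beta_1\ge1/2$. □

**Lemma 3.3.** Let $M\ge1$. Suppose that $W$ is a proper subset of $C$ with $|W|\lesssim M$, and that some $z\in W$ is at graph distance $\gtrsim M$ from $C\setminus W$. Then, for a suitable $a_5$ and all $n\ge0$,

$$\max_x\|K_x^n-U\|_{\rm TV}\ge\tfrac12e^{-a_5n/M^2},\qquad\max_x\|K_x^n/U\|_2\gtrsim(|C|/M)^{1/2}e^{-a_5n/M^2}.$$

*Proof.* For bounded $M$, use (3.2), $\beta_1\ge1/2$, and $\|K_x^n/U\|_2^2=|C|K^{2n}(x,x)\ge|C|(2d)^{-2n}$.

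For large $M$, choose an integer $u\asymp M$ such that the graph ball of radius $4u$ about $z$ lies in $W$. Let $\delta$ be graph distance from $z$. It takes every value in $\{0,\dots,4u\}$. Put

$$f_1=(u-|\delta-u|)_+,\qquad f_2=(u-|\delta-3u|)_+.$$

Then $D(f_i)\le2d|W|$ and $\sum f_i^2\ge u^3/3$. So Lemma 3.2 applies with $\lambda\asymp M^{-2}$, and we may assume $\lambda\le1$.

Jensen's inequality for the spectral measure of $f_1$ gives $\|K^nf_1\|_2\ge(1-\lambda/(2d))^n\|f_1\|_2$. On the other hand,

$$\|K^nf_1\|_2\le U(f_1)\max_x\|K_x^n/U\|_2\le(|W|/|C|)^{1/2}\|f_1\|_2\max_x\|K_x^n/U\|_2.$$

Comparing these proves the second assertion. □

## 4. RATES OF CONVERGENCE

### 4.1. Proof of Theorem 1.1

*The total variation bound.* We follow the argument of [1], with a direct estimate in place of the maximal inequality used there. By Section 3, there is an integer $t\ge2$ with $t\asymp\gamma^2+m^2$ that has two properties:

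- $E_xT_A\le t$ for all $x$ whenever $U(A)\ge1/2$;
- all eigenvalues other than $1$ have absolute value at most $\beta=1-1/t$.

Fix $F\subset C$ and put $f=1_F-U(F)$. Since $K^kf\to0$,

$$f^*:=\sup_{k\ge4t}|K^kf|\le\sum_{k\ge4t}|K^k(I-K^2)f|.$$

For $k\ge4t$ we have $\beta^2\le k/(k+2)$, so $u^k(1-u^2)$ increases on $[0,\beta]$. As $\|f\|_2\le1/2$,

$$\|f^*\|_2\le\tfrac12\sum_{k\ge4t}\beta^k(1-\beta^2)\le\beta^{4t}\le e^{-4}.$$

The set $A=\{f^*\le1/8\}$ therefore has $U(A)\ge1/2$. By the strong Markov property,

$$|K^{12t}f(x)|\le\tfrac18+P_x(T_A>8t)\le\tfrac14.$$

So the mixing time is at most $12t$, and submultiplicativity gives

$$\|K_x^n-U\|_{\rm TV}\le2^{-\lfloor n/(12t)\rfloor}.\tag{4.1}$$

Since $m\lesssim\sigma$, we have $t\lesssim\tau$. This proves (1.3).

*The $\ell^2$ bound.* For $n\ge1$, let $g=\sum_{k<2n}K_x^k$. Then $\sum g=2n$ and $(I-K)g=\delta_x-K_x^{2n}$, so $D(g)\le2d\,g(x)$.

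For $1\le j\le|C|$, at least $j$ points lie within $j$ steps of $x$, and $g\le2n/j$ at one of them. Hence $g(x)\le2n/j+(2dj\,g(x))^{1/2}$, which implies $g(x)\le4n/j+2dj$. Return probabilities at even times are nonincreasing, so $nK^{2n}(x,x)\le g(x)$. Taking $j=\min(|C|,\lceil\sqrt n\rceil)$ gives

$$\|K_x^n/U\|_2^2=|C|K^{2n}(x,x)\lesssim1+|C|/\sqrt n.$$

Now $|C|\lesssim V=\sigma\rho^2$, so the right side is $O(\rho^2)$ at $n=\lceil\tau\rceil$. Each further step contracts $\|(K_x^n/U)-1\|_2$ by the factor $\beta$. This proves (1.4).

*The lower bound.* Suppose $C=S\cap\mathbb Z^d$. After translating and permuting coordinates, $x_1$ ranges over $\{0,\dots,R\}$ on $C$, where $R\ge\gamma/\sqrt d$. Put $u=\lfloor R/2^{d+3}\rfloor$. If $u=0$, then $\gamma$ is bounded and (3.2) suffices. Assume $u\ge1$, and write $C_s=\{x\in C:x_1\le s\}$.

There are $2^d$ residue classes modulo $2\mathbb Z^d$. So for some $s=2ui$ with $0\le i<2^d$, the sets $C_s$ and $C_{s+2u}$ meet the same classes. In each such class choose $z\in C_s$. By convexity, $y\mapsto(y+z)/2$ maps the points of $C_{s+2u}$ in that class injectively into $C_{s+u}$. Thus $|C_{s+2u}|\le2^d|C_{s+u}|$.

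The function $f_1=(s+2u-x_1)_+$ is supported in $\{x_1<R/4\}$ and satisfies

$$D(f_1)\le|C_{s+2u}|\le2^du^{-2}\sum f_1^2.$$

The same construction at the other end gives $f_2$, supported in $\{x_1>3R/4\}$. Lemma 3.2 now proves (1.5). □

**Remark 4.1.** If $C$ is convex in Virág's sense, we may take $S$ to be a convex set plus $Q$. Then $m=0$, and (4.1) recovers his $O(\gamma^2)$ bound. The same bound holds, in every dimension, whenever $m=O(\gamma)$.

### 4.2. Proof of Corollary 1.1

In any dimension, if $C=S\cap\mathbb Z^d$, then

$$r_1\lesssim\gamma\quad\text{or}\quad r_d\lesssim1.\tag{4.2}$$

Indeed, the second alternative holds unless $S$ contains a ball of radius $2\sqrt d$. If $o$ is the center of such a ball, then for each $p\in S$ the ball of radius $\sqrt d$ about $(o+p)/2$ lies in $S$ and contains a lattice point. This gives $\frac12\operatorname{diam}S\le\gamma+2\sqrt d$.

Now let $d=3$. In the first case of (4.2), $\sigma\lesssim\kappa\gamma$ by (1.2). In the second, replace $S$ by the convex hull of $C$. Its unit neighborhood has volume $O(\gamma r_2r_3)=O(\kappa\gamma)$ and inradius at least one. So again $\sigma\lesssim\kappa\gamma$, and Theorem 1.1 applies. □

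## 5. CONNECTED EXAMPLES

This section proves Theorem 1.2, with $C=S\cap\mathbb Z^d$, in the three cases listed there.

For $1\le j\le d-1$, choose an even integer $N_j\in[32L_j,32L_j+2]$. Put $P_0=1$, $P_j=P_{j-1}/N_j$, and

$$w=2+\tfrac12(P_0+\dots+P_{d-3}),\qquad\eta=(L_d-1)/L_{d-1}.$$

Define $\alpha_j\in(0,3)$ by the conditions

$$\alpha_j\in P_j+P_{j-1}\mathbb Z,\qquad P_{j-1}\le w-\alpha_j<2P_{j-1}.\tag{5.1}$$

Call $h(x)=x_d-\sum_{j<d}\alpha_jx_j$ the *height* of $x$, and set

$$S=\{x:\ 0\le x_j\le N_j-1\text{ for }j<d,\quad0\le h(x)\le w+\eta x_{d-1}\},\qquad C=S\cap\mathbb Z^d.$$

The coordinates $(x_1,\dots,x_{d-1},h)$ have bounded distortion. In them, $S$ lies between two boxes with sides comparable to $L_1,\dots,L_d$. Hence $r_i\asymp L_i$. Counting points in each column parallel to $e_d$ gives $|C|\asymp V$, and clearly $\gamma\asymp L_1$.

A *$j$-block* is a nonempty subset of $C$ obtained by fixing $x_{j+1},\dots,x_{d-1}$. Thus $0$-blocks are columns, and the only $(d-1)$-block is $C$.

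**Lemma 5.1.** Every $j$-block is connected, and has a point with height in any given closed interval of length $P_j$ inside $[0,w]$.

*Proof.* Fix $x_{j+1},\dots,x_{d-1}$. Let $x_1,\dots,x_j$ run through their allowed values and let $x_d$ run through $\mathbb Z$. Then $h$ runs through a full coset of $P_j\mathbb Z$. This follows by induction, since $\alpha_jx_j\equiv P_jx_j$ modulo $P_{j-1}$. The assertion about heights follows.

Columns are connected. By (5.1), each $(j-1)$-block contains a point $x$ with $h(x)\in[\alpha_j,w]$. If $x_j<N_j-1$, then $x+e_j\in C$. So consecutive $(j-1)$-blocks within a $j$-block are adjacent, and induction gives connectedness. □

Let $k\ge0$ be any integer with

$$k\le N_{d-1}-2,\qquad\eta k\le P_{d-3}/16,\tag{5.2}$$

and put $W=\{x\in C:x_{d-1}\le k\}$. Then $W\ne C$ and $|W|\lesssim(k+1)N_1\cdots N_{d-2}$.

**Lemma 5.2.** Some point of $W$ is at graph distance $\gtrsim(k+1)N_1\cdots N_{d-2}$ from $C\setminus W$.

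*Proof.* For $2\le j\le d-1$, call a point *$j$-low* if $h\le P_{j-2}/8$, and *$j$-high* if $|h-w|\le P_{j-2}/8$. Suppose $x\in W$ and $x+e_j\in C$. Then $\alpha_j\le h(x)\le w+\eta k$. Both $w-\alpha_j$ and $\eta k$ are at most $P_{j-2}/16$. So $x$ is $j$-high and $x+e_j$ is $j$-low.

Next, let $y$ be $j$-low and $y'$ be $j$-high, in the same $(j-1)$-block. Since the $N_i$ are even, $w$ is congruent modulo $P_{j-2}$ to a number in $[\frac12P_{j-2},\frac12P_{j-2}+P_{j-1}]$. The difference $h(y')-h(y)$ is within $P_{j-2}/4$ of $w$. Its distance from $P_{j-2}\mathbb Z$ is therefore at least $P_{j-2}/5$. But (5.1) gives

$$h(y')-h(y)\equiv-P_{j-1}(y'_{j-1}-y_{j-1})\pmod{P_{j-2}}.$$

It follows that

$$|y'_{j-1}-y_{j-1}|\ge N_{j-1}/5.\tag{5.3}$$

For $1\le j\le d-2$, let $\Lambda_j$ be the least length of a path, within one $j$-block of $W$, whose endpoints differ by at least $N_j/5$ in $x_j$. Clearly $\Lambda_1\ge N_1/5$.

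For $j\ge2$, orient such a path so that its final value of $x_j$ is the larger. For each integer $i$ strictly between the initial and final values, consider the first arrival at $x_j=i+1$ and the last earlier visit to $x_j=i-1$. Between these times the path crosses one $(j-1)$-block from a $j$-low point to a $j$-high point. By (5.3),

$$\Lambda_j\ge(N_j/5-1)\Lambda_{j-1}.$$

Thus $\Lambda_{d-2}\gtrsim N_1\cdots N_{d-2}$.

Lemma 5.1 provides a $(d-1)$-low point with $x_{d-1}=0$. A path from it to $C\setminus W$ crosses each of the blocks $x_{d-1}=0,\dots,k$ from a $(d-1)$-low point to a $(d-1)$-high point. Its length is at least $(k+1)\Lambda_{d-2}$. □

In each of the three cases, (5.2) allows $k+1\asymp L_{d-1}/L_d$:

- If $L_d=1$, take $k=N_{d-1}-2$.
- If $L_d=L_{d-1}$, take $k=0$.
- If $d=3$, then $P_{d-3}=1$, and we take the largest permitted $k$.

Since $|C|/M\asymp L_d^2$, Lemma 3.3 gives (1.6) in these cases.

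*Proof of Corollary 1.2.* With $S$ the convex hull of $C$, (1.2) gives $\sigma\lesssim L^{d-1}$. For the restricted class keep the given $S$. Then (4.2) gives $r_1\lesssim L$, so $\sigma\lesssim L^{d-2}$. The upper bounds follow from (1.3). For the lower bounds, use the examples above with $L_1=\dots=L_{d-1}$ a small constant multiple of $L$, and with $L_d=1$ or $L_d=L_1$, respectively. □

## 6. EXAMPLES WITH ARBITRARY AXES

When $d\ge4$, condition (5.2) lets the thickness of the slab vary only by a tiny amount. For general axes we need a snake that survives when the thickness is increased by a constant. We construct one, and then fit it into a wedge.

### 6.1. Paths Near a Hyperplane

The *oscillation* of a linear form on a path is its supremum minus its infimum over the vertices. Its *increment* on a finite path is the absolute difference of its values at the endpoints. Paths may repeat vertices.

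**Proposition 6.1.** For each $d\ge2$ there are linearly independent linear forms $\varphi,\psi_1,\dots,\psi_{d-1}$ on $\mathbb R^d$, integers $t_1,\dots,t_{d-1}$, and a constant $b\ge1$ with the following properties.

(a) Each $\varphi(e_i)$ is an integer, and $1\le\varphi(e_i)<t_1$.

(b) For each $j$, if $\varphi$ has oscillation less than $t_j$ on a finite lattice path, then $\psi_j$ has increment at most $b$ on it.

(c) For all positive integers $N_1,\dots,N_{d-2}$, there is an infinite lattice path on which $\psi_{d-1}\to+\infty$, the oscillation of $\varphi$ is at most $b$, and the oscillation of $\varphi+\psi_j/N_j$ is at most $t_{j+1}-1+b/N_j$ for $1\le j\le d-2$.

*Proof.* For $d=2$, take $\varphi=2x_1+3x_2$, $\psi_1=x_1$, and $t_1=b=4$. For an integer $c$, every component of $\{c\le\varphi\le c+3\}\cap\mathbb Z^2$ is a path on four points, with values $c+2,c,c+3,c+1$. This proves (b). For (c), repeat the steps $e_1,e_1,-e_2,e_1,-e_2$.

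We pass from $d$ to $d+1$ in three steps.

**Step 1. Adding a coordinate.** On $\mathbb Z\times\mathbb Z^d$, with coordinates $(x_0,x)$, retain the old forms and put $\psi_0=x_0$ and $t_0=0$. Property (b) is vacuous for $j=0$ and follows by projection for $j\ge1$.

To extend (c) to $j=0$, lift the old path as follows. Traverse each edge $\{y,y'\}$ at

$$x_0=-N_0\min(\varphi(y),\varphi(y')),$$

and join successive edges by segments parallel to $e_0$. By (a), $\varphi+\psi_0/N_0$ lies in $[0,t_1-1]$ at both ends of each lifted edge, and hence on the joining segments too. So (b) and (c) hold with the additional index $j=0$. It remains to restore (a), with $t_0$ in place of $t_1$.

**Step 2. Changing the basis.** Suppose that (b) and (c) hold for paths with steps $\pm v_0,\dots,\pm v_d$. Here the $v_i$ form a lattice basis and the $\varphi(v_i)$ are nonnegative integers. Choose $p$ with $a=\varphi(v_p)>0$, and make the replacements

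$$v_i\mapsto v_i+v_p\quad(i\ne p),\qquad t_j\mapsto t_j+a\quad\text{(all }j).\tag{6.1}$$

We claim that (b) and (c) persist, with a larger $b$. In checking this, $v_i$ and $t_j$ denote the old values.

For (c), replace each old edge $\{x,x+v_i\}$ with $i\ne p$ by the two edges through $x+v_i+v_p$. Every added vertex is an old vertex translated by $v_p$. The oscillation of $\varphi$ therefore grows by at most $a$, and that of $\varphi+\psi_j/N_j$ by at most $a+|\psi_j(v_p)|/N_j$.

For (b), take a new path on which $c\le\varphi\le c+u$, where $u<t_j+a$. If all its steps are $\pm v_p$, its endpoints differ by $lv_p$ with $|l|\le u/a$, and we are done. Otherwise, each of its edges $\{x,x+v_i+v_p\}$ with $i\ne p$ satisfies

$$c\le\varphi(x)\le\varphi(x+v_i)\le c+u-a.$$

Replace that edge by $\{x,x+v_i\}$, which joins the same two lines parallel to $v_p$. Connect successive replacement edges along these lines. We obtain an old path on which $\varphi$ has oscillation at most $u-a<t_j$. Each of its endpoints differs from the corresponding endpoint of the new path by $lv_p$ with $|l|\le u/a$. The increment of $\psi_j$ on the new path is thus at most $b+2(1+t_j/a)|\psi_j(v_p)|$.

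**Step 3. Restoring (a).** Operation (6.1) leaves $\varphi(v_i)-t_0$ unchanged for $i\ne p$. It replaces $\varphi(v_p)-t_0$ by minus the old value of $t_0$.

Starting from the standard basis, apply (6.1) with $p=1$. This makes $t_0$ and all the $\varphi(v_i)$ positive. Then apply it with $p=0,1,\dots,d$ in turn. At the end, $1\le\varphi(v_i)<t_0$ for every $i$. Identify the final basis with the standard basis of $\mathbb Z^{d+1}$, and shift the indices by one. □

### 6.2. Proof of Theorem 1.2

Take the data of Proposition 6.1, which depend only on $d$. Enlarge $b$ so that it bounds every $t_j$ and every $|\psi_j(e_i)|$. Put $\psi=\psi_{d-1}$ and $k=4bL_{d-1}/L_d$. For $1\le j\le d-2$, put

$$N_j=\lceil8bL_j\rceil,\qquad f_j=\varphi+\psi_j/N_j.$$

Start the path of (c) at a vertex where $\psi$ is smallest, and translate that vertex to the origin. Along this path, $\psi\ge0$, $|\varphi|\le b$, and $|\psi_j|\le2bN_j$ for $j\le d-2$. Also, $f_j$ stays in an interval $I_j$ that contains $0$ and has length at most $t_{j+1}-7/8$.

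Let $c\ge2b$ be a large constant depending only on $d$, and put $R=8ckL_d\asymp L_{d-1}$. Let $\Gamma$ be the part of the path up to its first vertex $z$ with $\psi(z)\ge2R$. Define

$$\Pi=\{|\psi_j|\le cN_j\text{ for }j\le d-2,\quad R\le\psi\le3R,\quad|\varphi|\le cL_d\},\qquad S=\operatorname{conv}(\Gamma\cup\Pi).$$

The polytope $S$ contains $\Pi$, and lies in the box obtained from $\Pi$ by allowing $0\le\psi\le3R$. Hence $r_i\asymp L_i$.

Let $C$ be the component containing $\Gamma$. For $c$ large, the set $S_0$ of Definition 2.1 contains both $z$ and the concentric copy of $\Pi$ of half its size. So $G\subset C$ by Lemma 2.1. Since $S_0\subset G+Q$, we get $|C|\ge\operatorname{vol}S_0\gtrsim V$. Thus $|C|\asymp V$.

Let $W=\{x\in C:\psi(x)\le k\}$. This set contains $0$ but not $z$. Write $x\in W$ as $(1-s)y+sy'$, with $y\in\operatorname{conv}\Gamma$, $y'\in\Pi$ and $0\le s\le1$. Then $s\le k/R=1/(8cL_d)$. As $|f_j|\le2cL_d$ on $\Pi$, the value $f_j(x)$ is within $1/4$ of $I_j$. Consequently

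$$|f_j(x)-f_j(x')|\le t_{j+1}-\tfrac14\qquad(x,x'\in W).\tag{6.2}$$

Similarly, $|\varphi|\le b+1$ on $W$. It follows that $|W|\lesssim kN_1\cdots N_{d-2}\asymp M$.

It remains to show that leaving $W$ takes order $M$ steps. A path on which $\psi_j$ has increment at least $u\ge2b$ contains at least $u/(4b)$ successive subpaths on which the increment exceeds $b$. To obtain them, cut the path each time the increment since the last cut first exceeds $b$. Each piece has increment at most $2b$, and the remainder has increment at most $b$.

Let $\Lambda_j$ be the least length of a path in $W$ on which $\psi_j$ has increment greater than $b$. Then $\Lambda_1\ge1$. Suppose that $\psi_{j+1}$ has increment greater than $b$ on a path in $W$. By (b), $\varphi$ has increment at least $t_{j+1}$ on some subpath. By (6.2), $\psi_j$ has increment at least $N_j/4\ge2b$ on that subpath. Therefore

$$\Lambda_{j+1}\ge\frac{N_j}{16b}\Lambda_j\qquad(1\le j\le d-2).$$

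Finally, on a path from $0$ to $C\setminus W$, the form $\psi$ increases by at least $k-b\ge k/2\ge2b$ before the path first leaves $W$. Its length is therefore at least

$$\frac k{8b}\Lambda_{d-1}\gtrsim kN_1\cdots N_{d-2}\asymp M.$$

Lemma 3.3, together with $|C|/M\asymp L_d^2$, gives (1.6). With Section 5, this completes the proof of Theorem 1.2. □

## REFERENCES

1. Basu, R., Hermon, J., and Peres, Y. (2017). Characterization of cutoff for reversible Markov chains. *Ann. Prob.* **45**, 1448–1487.
2. Berthé, V., Jamet, D., Jolivet, T., and Provençal, X. (2013). Critical connectedness of thin arithmetical discrete planes. arXiv:1312.7820.
3. Diaconis, P., Houston-Edwards, K., and Saloff-Coste, L. (2019). Analytic-geometric methods for finite Markov chains with applications to quasi-stationarity. arXiv:1906.04877.
4. Diaconis, P., and Saloff-Coste, L. (1996). Nash inequalities for finite Markov chains. *J. Theor. Prob.* **9**, 459–510.
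5. Domenjoud, E., Jamet, D., and Toutant, J.-L. (2009). On the connecting thickness of arithmetical discrete planes. In *Discrete Geometry for Computer Imagery*, Springer L.N.C.S. **5810**, 362–372.
6. Gilbarg, D., and Trudinger, N. (1983). *Elliptic Partial Differential Equations of Second Order*, Second Edition. Springer.
7. Jamet, D., and Toutant, J.-L. (2009). Minimal arithmetic thickness connecting discrete planes. *Discrete Appl. Math.* **157**, 500–509.
8. Kanai, M. (1985). Rough isometries, and combinatorial approximations of geometries of non-compact Riemannian manifolds. *J. Math. Soc. Japan* **37**, 391–413.
9. Larson, S. (2016). A bound for the perimeter of inner parallel bodies. *J. Funct. Anal.* **271**, 610–619.
10. Levin, D., and Peres, Y. (2017). *Markov Chains and Mixing Times*, Second Edition. Amer. Math. Soc.
11. Meester, R. (1989). An algorithm for calculating critical probabilities and percolation functions in percolation models defined by rotations. *Ergodic Theory Dynam. Systems* **9**, 495–509.
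12. Oliveira, R. I. (2012). Mixing and hitting times for finite Markov chains. *Electron. J. Prob.* **17**, no. 70.
13. Peres, Y., and Sousi, P. (2015). Mixing times are hitting times of large sets. *J. Theor. Prob.* **28**, 488–519.
14. Schneider, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory*, Second Edition. Cambridge University Press.
15. Virág, B. (1998). Random walks on finite convex sets of lattice points. *J. Theor. Prob.* **11**, 935–951.
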